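# On the Fourier Tail of Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Tamon [1996] bounded the Fourier tail of a Boolean function, under any product distribution, in terms of its influence norm. They deduced that a monotone function has all but $\epsilon$ of its spectrum below weight $O(\sqrt n/\epsilon)$. This note proves both statements, with the original weights and constants, from one observation: on an edge of the cube, a centered Boolean function is zero or, up to sign, the centered input bit. The argument has two features.

— No restriction or derivative is expanded in the Fourier basis, and no individual Fourier coefficient is computed.

— The tail bound for monotone functions does not pass through influences.

The saving over the textbook proof is modest and concerns the monotone case. For arbitrary Boolean functions, the proof is shorter than the original but essentially the textbook one.

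**Key Words and Phrases:** Fourier transform, influence, monotone Boolean functions, product distributions

## 1. *Introduction*

Many properties of a Boolean function can be read from the way its Fourier spectrum is spread over the degrees. Kahn, Kalai, and Linial [1988] used the spectrum to study influential variables. Linial, Mansour, and Nisan [1993] showed that a small high-degree tail makes a class learnable from random examples. Bshouty and Tamon [1996] then bounded this tail for every monotone function under every product distribution, which gave subexponential learning algorithms and approximating circuits.

Their main result has two parts. The first, their Theorem 4.3, bounds the tail of an arbitrary Boolean function by $1.062\,I_D(f)\sqrt n/k$, where $I_D(f)$ is the influence norm and $k$ is the cutoff. The second says that $I_D(f)\le 1$ when $f$ is monotone. We prove both from the definitions.

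The usual proof has five steps. For the uniform distribution, see Garban and Steif [2011, Chapter IV] and Blais et al. [2015, Section 3.1].

1. Expand a discrete derivative of $f$ to express each influence as a sum of squared coefficients.
2. Bound the tail by the mean degree, using Markov's inequality.
3. Apply the Cauchy–Schwarz inequality to the influences.
4. Show by a separate calculation that the influences of a monotone function are rescaled coefficients of degree one.
5. Bound those coefficients by Parseval's identity.

For monotone functions we use three steps. We inspect a single edge, apply Markov's inequality, and bound the correlation of $f$ with one linear function. The inspection of the edge also proves the identity needed for arbitrary functions.

The ingredients have close precedents. Centering a function in one coordinate goes back at least to Efron and Stein [1981], and O'Donnell [2014, Chapter 8] uses it to define influences on product spaces. Under the uniform distribution, O'Donnell [2014, Theorem 2.33] replaces steps 3 and 5 by a correlation with the sum of the inputs. These two parts of his book are the closest earlier work. The equality between the total influence and such a correlation is the covariance form of the Margulis–Russo formula (see Grimmett [1999, Sections 2.4–2.5]).

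What we add is a shortcut. These sources connect the spectrum to influences, and then influences to a correlation. We go directly from the spectrum to the correlation by a pointwise identity. This removes an intermediate step but is not a new method. For the inequality about arbitrary Boolean functions, taken alone, we fall short of a proof simpler than the one that can be assembled from O'Donnell's book.

Section 2 fixes notation, and Section 3 contains the entire proof. The remaining sections are supplements: Section 4 shows that the constants have essentially no slack, and Section 5 carries the argument to real-valued variables.

## 2. *Preliminaries*

Logarithms are to base 2. Let $D$ be a product distribution on $\{0,1\}^n$ with $\Pr[x_i=1]=\mu_i\in(0,1)$, and put $\sigma_i=\sqrt{\mu_i(1-\mu_i)}$. Expectations are taken over $D$. By independence, the $2^n$ functions

$$\phi_a(x)=\prod_{i:\,a_i=1}\frac{\mu_i-x_i}{\sigma_i},\qquad a\in\{0,1\}^n,$$

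are orthonormal. Every real function on the cube therefore has an expansion $f=\sum_a\tilde f(a)\phi_a$, and $E[f^2]=\sum_a\tilde f(a)^2$.

A *Boolean function* takes values in $\{-1,+1\}$. It is *monotone* if it is nondecreasing in each variable. An *$i$-edge* is a pair of points that differ only in coordinate $i$. The *influence* $I_{D,i}(f)$ is the probability that $f$ is nonconstant on the $i$-edge through a random point. The *influence norm* is

$$I_D(f)=\Big(\sum_i\big(2\sigma_iI_{D,i}(f)\big)^2\Big)^{1/2}.$$

Finally, let

$$\ell_i=2(x_i-\mu_i),$$

which is the sign $2x_i-1$ minus its mean. The $\ell_i$ are independent. Each has mean $0$ and variance $4\sigma_i^2$, and the same holds conditionally on any $i$-edge.

## 3. *The Spectral Lemma*

Write $W_i=\sum_{a:\,a_i=1}\tilde f(a)^2$ for the part of the spectrum that involves $x_i$.

**Lemma 3.1.** *If $f$ is Boolean, then $W_i=4\sigma_i^2I_{D,i}(f)$. If $f$ is also monotone, then $W_i=E[f\ell_i]$.*

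**Proof.** Let $g=\sum_{a:\,a_i=1}\tilde f(a)\phi_a$, so that $W_i=E[g^2]$. On each $i$-edge, $g$ has conditional mean zero and $f-g$ is constant. Thus $g$ is $f$ minus its mean on that edge. Since $f$ is either constant or $\pm(2x_i-1)$ on the edge, there we have, respectively,

$$g=0\qquad\text{or}\qquad g=\pm\ell_i .$$

The second case has probability $I_{D,i}(f)$, which gives the first claim. If $f$ is monotone, the minus sign never occurs, so $g^2=g\ell_i$ everywhere. As $f-g$ does not depend on $x_i$, we get $W_i=E[g\ell_i]=E[f\ell_i]$. □

*Definition 3.2* (*Weight* [Bshouty and Tamon 1996]). Put $w_i=\log(1/\sigma_i)$. The weight of $a\in\{0,1\}^n$ is $\|a\|=\sum_iw_ia_i$. We also write

$$B=\Big(\sum_i(\sigma_iw_i)^2\Big)^{1/2}.$$

The inequality $\ln t\le t/e$ at $t=1/\sigma_i$ gives $\sigma_iw_i\le(\log e)/e<0.531$. Hence $2B\le1.062\sqrt n$.

**Theorem 3.3** (Main Theorem of Bshouty and Tamon). *Let $D$ be a product distribution, $f$ a Boolean function, and $k>0$. Then*

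$$\sum_{\|a\|\ge k}\tilde f(a)^2\;\le\;\frac{2B}{k}\,I_D(f)\;\le\;1.062\,\frac{\sqrt n}{k}\,I_D(f).\tag{1}$$

*If $f$ is monotone, then $I_D(f)\le1$ and*

$$\sum_{\|a\|\ge k}\tilde f(a)^2\;\le\;\frac{2B}{k}\;\le\;1.062\,\frac{\sqrt n}{k}.\tag{2}$$

**Proof.** Both bounds start from

$$k\sum_{\|a\|\ge k}\tilde f(a)^2\le\sum_a\|a\|\,\tilde f(a)^2=\sum_iw_iW_i .$$

By Lemma 3.1 and Cauchy–Schwarz,

$$\sum_iw_iW_i=2\sum_i(\sigma_iw_i)\big(2\sigma_iI_{D,i}(f)\big)\le2B\,I_D(f),$$

which proves (1). If $f$ is monotone, use the other half of the lemma. Since $E[f^2]=1$,

$$\sum_iw_iW_i=E\Big[f\sum_iw_i\ell_i\Big]\le\Big(E\Big[\Big(\sum_iw_i\ell_i\Big)^2\Big]\Big)^{1/2}=\Big(\sum_i4\sigma_i^2w_i^2\Big)^{1/2}.\tag{3}$$

The right side is $2B$, which proves (2). Moreover, (3) holds with any real numbers in place of the $w_i$. With the numbers $I_{D,i}(f)$ it reads $I_D(f)^2\le I_D(f)$, so $I_D(f)\le1$. □

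*Remark 3.4.* Taking $k=1.062\sqrt n/\epsilon$ in (2) leaves a tail of at most $\epsilon$. Since every $w_i\ge1$, the bounds also hold with the ordinary Hamming weight $|a|$ in place of $\|a\|$.

*Remark 3.5.* The proof explains the quantity $B$: it is the standard deviation of the weight $\|x\|$ of a random *input*. For monotone $f$, the first equality in (3) says

$$\sum_a\|a\|\,\tilde f(a)^2=2\operatorname{Cov}\big(f(x),\|x\|\big).$$

## 4. *Lower Bounds*

The following example shows that a proof of (1) can afford almost no loss in the constants.

**Theorem 4.1.** *The first inequality in (1) can be an equality. In the bound $1.062\,I_D(f)\sqrt n/k$ on the tail, the constant cannot be replaced by any number below $2(\log e)/e=1.0614\ldots$.*

**Proof.** Let $f=\prod_i(2x_i-1)$, and let every $\sigma_i$ equal $\sigma$. All influences are $1$, so $I_D(f)=2\sigma\sqrt n$. Multiplying out the factors $2x_i-1=(2\mu_i-1)+\ell_i$ gives

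$$\tilde f(a)^2=q^{|a|}(1-q)^{n-|a|},\qquad q=4\sigma^2 .$$

For $\sigma=1/2$ and $k=n$, both sides of the first inequality equal $1$.

Now take $\sigma=1/e$, fix $\delta\in(0,1)$, and let $k=\lfloor(1-\delta)qn\log e\rfloor$. Here $\|a\|=|a|\log e$, so the tail tends to $1$ as $n\to\infty$ by the law of large numbers. Meanwhile $k/(\sqrt n\,I_D(f))$ tends to $(1-\delta)\,2(\log e)/e$. Letting $\delta\to0$ finishes the proof. □

## 5. *Monotone Functions over Other Product Distributions*

The proof of (2) uses just one test function $\ell_i$ per coordinate, so it adapts to variables with any number of values.

Let $x_1,\dots,x_n$ be independent real random variables. For each $i$, choose an orthonormal basis $\psi_{i,0}=1,\psi_{i,1},\dots$ of the square-integrable functions of $x_i$. Let $\tilde f(a)$ be the coefficients of $f$ in the product basis $\prod_i\psi_{i,a_i}(x_i)$, and let $|a|$ count the nonzero entries of $a$.

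**Theorem 5.1.** *Let $f:\mathbb R^n\to[-1,1]$ be Borel measurable and nondecreasing in each variable. For every $k>0$,*

$$\sum_{|a|\ge k}\tilde f(a)^2\le\frac1k\sqrt{\frac{4n}{3}} .$$

**Proof.** Fix $i$, and obtain $y$ from $x$ by redrawing coordinate $i$ independently. With $\operatorname{sgn}0=0$, put

$$\ell_i=2E[\operatorname{sgn}(x_i-y_i)\mid x_i].$$

For a bit, this is the function $\ell_i$ of Section 2. As before, the terms with $a_i\ne0$ add up to $f$ minus its mean over $x_i$. Their total squared mass $W_i$ is therefore the expected variance of $f$ in coordinate $i$, and

$$W_i=\tfrac12E\big[(f(x)-f(y))^2\big]\le E\big[(f(x)-f(y))\operatorname{sgn}(x_i-y_i)\big]=E[f\ell_i].$$

The inequality uses monotonicity and $|f(x)-f(y)|\le2$. The last equality follows by exchanging $x$ and $y$.

The $\ell_i$ are independent with mean zero. If $s,t,u$ are independent copies of $x_i$, then $E[\ell_i^2]=4E[\operatorname{sgn}(s-t)\operatorname{sgn}(s-u)]$. The three cyclic versions of this product of signs sum to $0$ if $s=t=u$, and to $1$ otherwise. Hence $E[\ell_i^2]\le4/3$, and

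$$k\sum_{|a|\ge k}\tilde f(a)^2\le\sum_iW_i\le E\Big[f\sum_i\ell_i\Big]\le\sqrt{4n/3}.\qquad\square$$

*Remark 5.2.* Kunsch [2018, Lemma 3.2] adapted the five-step proof to the Haar basis on $[0,1]^n$. In our notation, he obtained the bound $\sqrt{nr}/k$ for the part of the tail in the first $r$ resolution levels. Theorem 5.1 replaces $r$ by $4/3$ and covers all levels at once. We claim no priority for the order $\sqrt n$. Black, Chakrabarty, and Seshadhri [2023, Section 3.3] have a bound of that order, independent of the side length, for a related notion of influence of Boolean functions on hypergrids.
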